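# In-Sample Error Controls Out-of-Sample Error for Empirical Risk Minimizers over Arbitrary Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat f$ be an exact or approximate solution of
$$
\min_{f\in\mathcal F}\ \sum_{i=1}^n \ell(f(X_i);Y_i)+R(f), \tag{1}
$$
where $\mathcal F$ is a function class, $\ell$ is a loss and $R$ is a regularizer. If $\hat f$ is close to a function $g$ on the training inputs, must it be close to $g$ on new inputs? The standard answer is a lower isometry inequality, whose remainder grows with the complexity of $\mathcal F$. We show that when the labels are noisy, no such remainder is needed. For every bounded class, every regularizer and every input distribution, the squared population distance is at most a constant times the sum of the squared training distance, the optimization error and $\log(e/\delta)/n$, with probability $1-\delta$. We prove this for least squares with Gaussian noise, and for classification when each label has conditional probability at least $p$. In the second case the leading constant $1/p$ is optimal. On some convex classes our bound is of order $1/n$ while every lower isometry remainder is at least of order $1/\sqrt n$. As applications, we transfer fixed-design risk bounds to random design, and we show that compressing a near-minimizer on its training set certifies the original, uncompressed model.

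## 1 Introduction

### 1.1 Motivation

Many guarantees for a learned predictor concern only the inputs on which it was trained. They bound an empirical distance $\|\hat f-g\|_n$, whereas prediction depends on the population distance $\|\hat f-g\|_P$. This mismatch is an obstacle in two areas.

In nonparametric regression, $g$ is the regression function. The in-sample error of least squares is well understood. Chatterjee [5] determined it for every convex class and every signal, and sharp oracle inequalities [3] and data-driven bounds [19] are also available. These results do not bound the prediction error under random design.

In the theory of neural networks, $g$ is a small model that reproduces a trained network on the training set. The compression bound of Arora et al. [1] shows that $g$ generalizes. It does not apply to the network that was trained.

The usual bridge between the two distances is a *lower isometry* inequality,
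$$
\|f-g\|_P^2\le C\|f-g\|_n^2+r_n\qquad\text{for all } f\in\mathcal F. \tag{2}
$$
The remainder $r_n$ is controlled by covering numbers, local Rademacher complexities or small-ball arguments [2, 8, 13, 16]. Isometry conditions appear as separate terms or hypotheses in the random-design theory of [10, 11]. For compression, Suzuki et al. [18] reach the original network at the price of a local Rademacher complexity of the differences between original and compressed models. Hsu et al. [9] use an augmented sample and retain a complexity term for the original class. To our knowledge, it has remained open whether the minimizers of (1) really pay for the size of $\mathcal F$ in this step.

We show that they do not, provided the labels are noisy. In (2), the remainder can be replaced by a constant multiple of
$$
\operatorname{gap}(f)+\frac{\log(e/\delta)}{n},
$$
where $\operatorname{gap}(f)$ is the optimization error of $f$ per observation. The inequality holds for all $f\in\mathcal F$ at once. Neither $\mathcal F$ nor $R$ needs to be convex, and no complexity measure appears. We also show that it fails if either the noise or the gap term is removed.

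### 1.2 Other Related Work

The closest work is that of Garg et al. [6]. They add randomly labeled points to the training set and use the fact that an empirical risk minimizer fits mislabeled training points at least as well as fresh ones. This gives complexity-free bounds at a square-root rate for the zero–one loss. For linear models trained with the squared loss they require a stability condition, and for deep networks they assume the comparison.

For binary labels and the zero–one loss, their argument can be adapted to give a bound like our Theorem 2. In that case $f$ can improve on $g$ only where $g$ errs, which is a fixed set. For real-valued predictions the corresponding set depends on $f$, and we use a different argument.

Our starting inequality, that adding an observation cannot increase the loss of the minimizer at that observation, is classical [15]. Leave-one-out arguments give distribution-free bounds in expectation for truncated linear regression [14]. Differentiating an expected optimal value along a path of objectives is common in spin glass theory [7]. The exponential inequalities in Appendix A are variants of the infimum-convolution inequalities of [4, 12, 17], and we prove the forms that we use.

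### 1.3 Notation

The observations $Z_i=(X_i,Y_i)$, $i\le n$, are independent with common law $P$, and $Z=(X,Y)$ is a generic copy. For a function $h$, write $Ph=\int h\,dP$ and $P_nh=n^{-1}\sum_i h(Z_i)$. We set $\|h\|_P^2=Ph^2$, $\|h\|_n^2=P_nh^2$ and $t_+=\max(t,0)$. The sign of $0$ is $1$.

## 2 Preliminaries

### 2.1 Problem Description

Let $\mathcal F$ be a class of measurable predictors and let $R:\mathcal F\to\mathbb R$ be bounded below. Both may depend on $n$ and $P$, but not on the sample. Write $\mathcal L(f)$ for the objective in (1), and define
$$
\operatorname{gap}(f)=\frac1n\Big(\mathcal L(f)-\inf_{f'\in\mathcal F}\mathcal L(f')\Big).
$$
The reference predictor $g$ is fixed and need not belong to $\mathcal F$.

For measurability, we assume that there is a countable $\mathcal F_0\subset\mathcal F$ with the following property. Each $f\in\mathcal F$ admits a sequence $f_k\in\mathcal F_0$ such that $R(f_k)\to R(f)$ and $\ell(f_k(x);y)\to\ell(f(x);y)$ for all $x,y$. This holds, for example, when the loss and the regularizer depend continuously on a parameter in a separable metric space.

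### 2.2 Gains and Optimal Values

The *gain* of $f$ over $g$ at $z=(x,y)$ is
$$
w_f(z)=\ell(g(x);y)-\ell(f(x);y).
$$
For a family of functions $v=(v_f)$ and real offsets $A=(A_f)$, define
$$
V(A,v)=\sup_{f}\Big[A_f+\sum_{i=1}^n v_f(Z_i)\Big].
$$
With this notation,
$$
n\operatorname{gap}(f)=V(-R,w)+R(f)-nP_nw_f. \tag{3}
$$

Suppose that $f_k$ maximizes $A_f+\sum_{i\le k}v_f(Z_i)$ for $k=n-1$ and $k=n$. Adding the two optimality inequalities gives
$$
v_{f_n}(Z_n)\ge v_{f_{n-1}}(Z_n). \tag{4}
$$

## 3 Comparison in Expectation

### 3.1 A First Example: Convex Least Squares

The role of the noise is easiest to see for a convex problem. If a new label deviates from the truth in the same direction as the leave-one-out prediction, refitting cannot remove the error.

**Proposition 1.** *Let $Y=f^*(X)+\sigma\xi$, with $\xi\sim N(0,1)$ independent of $X$. Let $\ell(a;y)=(a-y)^2/2$, and let $\mathcal F$ and $R$ be convex. If $\hat f_k$ is a measurable minimizer of (1) on the first $k$ observations, then*
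$$
\mathbb E\,P\min\{(\hat f_{n-1}-f^*)^2,\sigma^2\}\le 7\,\mathbb E\|\hat f_n-f^*\|_n^2 .
$$

*Proof.* Put $a=\hat f_{n-1}(X_n)$ and $b=\hat f_n(X_n)$. As observed by Wang et al. [20], $\hat f_{n-1}$ also solves the problem with $n$ observations in which $Y_n$ is replaced by $a$. Adding the variational inequalities of this problem and the original one gives
$$
(b-a)^2\le n\|\hat f_n-\hat f_{n-1}\|_n^2\le (Y_n-a)(b-a).
$$
Hence $b$ lies between $a$ and $Y_n$.

Given $X_n$ and the other observations, the event $\xi_n\operatorname{sign}(a-f^*(X_n))\ge1$ has probability greater than $1/7$. On this event,
$$
|b-f^*(X_n)|\ge\min\{|a-f^*(X_n)|,\sigma\}.
$$
The fitted values are unique, so symmetry gives $\mathbb E(b-f^*(X_n))^2=\mathbb E\|\hat f_n-f^*\|_n^2$. ∎

Proposition 1 does not require a bounded class. However, it compares two sample sizes, covers only exact minimizers, and holds only in expectation.

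### 3.2 General Case

Inequality (4) holds for all offsets. We may therefore apply it to modified objectives that reward population distance and penalize training distance. The next lemma shows that such a modification raises the expected optimal value by at most a constant, whatever the size of the class.

**Lemma 1.** *Let $\mathcal F$ be finite, $\theta>0$, $p\in(0,1]$ and $\gamma\in(0,1)$. Let $v_f$ and $q_f\ge0$ be functions with $\mathbb E\max_f(|v_f(Z)|+\theta q_f(Z))\le b$. Suppose that for each $f$ there is a measurable set $E_f$ such that $P[q_f\mathbf 1_{E_f}]\ge p\,Pq_f$ and, for all $z\in E_f$ and $f'\in\mathcal F$,*
$$
q_{f'}(z)<q_f(z)\quad\Longrightarrow\quad v_{f'}(z)-\theta q_{f'}(z)<v_f(z)-\theta q_f(z). \tag{5}
$$
*Then, for all offsets $A$,*
$$
\mathbb E\,V\big(A,\ v-\theta q+(1-\gamma)p\theta\,Pq\big)\le \mathbb E\,V(A,v)+\frac{2b}{\gamma}.
$$

*Proof.* For $k\in\{n-1,n\}$ and $(s,\tau)\in\mathbb R^2$, let
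$$
\Phi_k(s,\tau)=\mathbb E\max_f\Big[A_f+\tau Pq_f+\sum_{i\le k}(v_f-sq_f)(Z_i)\Big].
$$
These functions are convex, Lipschitz and nondecreasing in $\tau$. For $s\in[0,\theta]$ we have $|\Phi_n-\Phi_{n-1}|\le b$.

Let $f_k$ be the maximizer, with ties broken by a fixed order on $\mathcal F$. The gradient of the maximizing affine function is a subgradient of the maximum, so its expectation is a subgradient of $\Phi_k$. At almost every $(s,\tau)$ both $\Phi_n$ and $\Phi_{n-1}$ are differentiable. At such a point, by symmetry of the sample,
$$
\partial_\tau\Phi_{n-1}=\mathbb E\,Pq_{f_{n-1}},\qquad \partial_s\Phi_n=-n\,\mathbb E\,q_{f_n}(Z_n).
$$

For $s\le\theta$, implication (5) remains true with $s$ in place of $\theta$. Applying (4) to $v-sq$ therefore shows that $q_{f_n}(Z_n)\ge q_{f_{n-1}}(Z_n)$ whenever $Z_n\in E_{f_{n-1}}$. Since $Z_n$ is independent of $f_{n-1}$,
$$
\partial_s\Phi_n\le-np\,\partial_\tau\Phi_{n-1}\qquad\text{almost everywhere on }[0,\theta]\times\mathbb R. \tag{6}
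$$

To remove the difference in sample sizes, we average over $\tau$. Put $W=\gamma np\theta$ and
$$
\Psi(s)=\frac1W\int_{-W}^0\Phi_n(s,\tau+nps)\,d\tau .
$$
The function $\Psi$ is Lipschitz. By Fubini's theorem, dominated convergence and (6), for almost every $s\in[0,\theta]$,
$$
\Psi'(s)\le\frac{np}{W}\int_{-W}^0\partial_\tau(\Phi_n-\Phi_{n-1})(s,\tau+nps)\,d\tau\le\frac{2b\,np}{W}=\frac{2b}{\gamma\theta}.
$$
Monotonicity in $\tau$ now gives
$$
\Phi_n\big(\theta,(1-\gamma)np\theta\big)\le\Psi(\theta)\le\Psi(0)+\frac{2b}\gamma\le\Phi_n(0,0)+\frac{2b}\gamma .\qquad∎
$$

## 4 Comparison with High Probability

Combining Lemma 1 with exponential inequalities lets us compare the modified and original optimal values on the same sample. By (3), this yields a statement about every $f\in\mathcal F$. The three theorems of this section are proved in Appendix B.

### 4.1 Bounded Loss

The first result makes no assumption on the labels. It says that a near-minimizer cannot have substantially larger gains over $g$ on fresh data than on its training data.

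**Theorem 1.** *Assume that $|w_f|\le1$ for all $f\in\mathcal F$. Let $\phi:[-1,1]\to[0,1]$ be nondecreasing and $1$-Lipschitz, with $\phi(0)=0$. Fix $\gamma,\delta\in(0,1)$ and $\lambda\in(0,1/10]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
(1-\gamma)P\phi(w_f)\le P_n\phi(w_f)+2\operatorname{gap}(f)+10\lambda\,(Pw_f^2+P_nw_f^2)+\frac{8}{\gamma n}+\frac{4\log(1/\delta)}{\lambda n}.
$$

### 4.2 Classification with Noisy Labels

Under label noise, a disagreement between $f$ and $g$ becomes a gain with positive probability. For a finite label set $\mathcal Y$, define
$$
d(a,b)=\max_{y\in\mathcal Y}\,[\ell(b;y)-\ell(a;y)],\qquad d_f(x)=d(f(x),g(x)).
$$

**Assumption 1.**

1. Almost surely, $\mathbb P(Y=y\mid X)\ge p>0$ for every $y\in\mathcal Y$.
2. The loss takes values in $[0,1]$. For some $K\ge1$, all predictions $a,b$ and labels $y$ satisfy $|\ell(a;y)-\ell(b;y)|\le K\,d(a,b)$.

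The second condition says that a prediction which is worse for one label is better for another. It covers the following losses.

- The zero–one loss has $K=1$. So does any binary loss for which $\ell(a;1)+\ell(a;-1)$ is constant.
- A binary margin loss with slopes in $[-c_2,-c_1]$, where $c_1>0$, has $c_1|a-b|\le d(a,b)\le c_2|a-b|$ and $K=c_2/c_1$. An example is the logistic loss with bounded scores.
- Cross-entropy on probability vectors with entries at least $\eta$, divided by $\log(1/\eta)$, has $K=1/\eta$. Indeed, $\eta|\log(a_y/b_y)|\le \mathrm{TV}(a,b)\le\max_{y'}\log(a_{y'}/b_{y'})$.

**Theorem 2.** *Under Assumption 1, fix $\gamma\in(0,1/2)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
(1-2\gamma)\,p\,\|d_f\|_P^2\le(1+\gamma)\|d_f\|_n^2+4\operatorname{gap}(f)+\frac{160K^2\log(e/\delta)}{\gamma p\,n}.
$$

**Remark 1.** The learner can enforce the first part of Assumption 1 by replacing each label, with probability $p|\mathcal Y|$, by a uniformly random one. Theorem 2 then applies to every data distribution.

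### 4.3 Least Squares with Gaussian Noise

Let $Y=f^*(X)+\xi$, with $\xi\sim N(0,1)$ independent of $X$, and let $\ell(a;y)=(a-y)^2/2$. Other noise variances reduce to this case by scaling.

**Theorem 3.** *Suppose that $|f^*-g|\le B$ and that $|f-g|\le B$ for all $f\in\mathcal F$. Put $p=\mathbb P(\xi\ge3B)$ and $M=1+3B$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
p\,\|f-g\|_P^2\le5\|f-g\|_n^2+16\operatorname{gap}(f)+\frac{3072M^2\log(e/\delta)}{p\,n}.
$$

**Remark 2.** The regression function need not lie in $\mathcal F$, and the law of $X$ is arbitrary. The constants depend only on the ratio of the range of the functions to the noise level.

## 5 Sharpness of the Comparison

In the following examples, $X$ is uniform on a set of $n^3$ points, $R=0$ and $g=0$. The training inputs are distinct with probability tending to one. All limits are in probability as $n\to\infty$.

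**The noise and the factor $1/p$.** Let $Y\in\{0,1\}$ be independent of $X$, with $\mathbb P(Y=1)=p\le1/2$. Take the zero–one loss and the class of all binary functions. The function that reproduces the training labels and equals $1$ elsewhere has gap zero. It satisfies $\|d_f\|_P^2\to1$ and $\|d_f\|_n^2\to p$. Since $\gamma$ is arbitrary, the leading constant in Theorem 2 is optimal. Taking $p=0$ shows that no such comparison holds without noise.

**The gap term.** In the same example, take the function that equals $0$ on the training inputs and $1$ elsewhere. It has $\|d_f\|_n=0$, $\|d_f\|_P^2\to1$ and $\operatorname{gap}(f)\to p$. The coefficient of the gap in Theorem 2 is therefore optimal up to an absolute constant.

**The dependence on $B$.** In the Gaussian model, let $f^*=0$ and let $\mathcal F$ consist of all functions with values in $\{0,B\}$. The minimizer that equals $B$ off the sample satisfies $\|f\|_n^2/\|f\|_P^2\to\mathbb P(\xi>B/2)$. For general classes, the constant in Theorem 3 must therefore grow exponentially in $B^2$.

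Finally, Theorem 3 cannot be deduced from any inequality of the form (2), even for convex classes.

**Proposition 2.** *In the Gaussian model with $f^*=g=0$, there are convex classes $\mathcal F_n$, bounded by $1$, such that the following hold with probability tending to one along perfect squares $n$.*

1. *Every least squares estimator satisfies $\|\hat f\|_n^2\le4/n$.*
2. *Some $f\in\mathcal F_n$ satisfies $\|f\|_n=0$ and $\|f\|_P^2\ge n^{-1/2}-n^{-2}$.*

For these classes, (2) can give at best a bound of order $n^{-1/2}$ on $\|\hat f\|_P^2$, while Theorem 3 gives order $1/n$. The construction is in Appendix C.1.

## 6 Applications

### 6.1 From Fixed Design to Random Design

Take $g=f^*$ in Theorem 3 and integrate the tail bound. Every measurable minimizer of (1) satisfies
$$
\mathbb E\|\hat f-f^*\|_P^2\le C_B\Big(\mathbb E\|\hat f-f^*\|_n^2+\frac1n\Big),
$$
where $C_B$ depends only on $B$. Thus every fixed-design risk bound for penalized least squares over a bounded class, once averaged over the design, is also a random-design bound.

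For convex classes we obtain a random-design form of the upper bound in Chatterjee's theorem. Let $t_X$ be the maximizer over $t\ge0$ of
$$
\mathbb E_\xi\sup_{f\in\mathcal F:\ \|f-f^*\|_n\le t}\ \frac1n\sum_{i=1}^n\xi_i\,(f-f^*)(X_i)\ -\ \frac{t^2}{2}.
$$

**Corollary 1.** *In the Gaussian model, let $R=0$ and let $\mathcal F$ be convex. Assume that $f^*\in\mathcal F$ and that $|f-f^*|\le B$ for all $f\in\mathcal F$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
\|f-f^*\|_P^2\le C_B\Big(t_X^2+\operatorname{gap}(f)+\frac{\log(e/\delta)}n\Big).
$$

*Proof.* Condition on the inputs. Let $\hat\mu$ be the projection of the label vector onto the closure of $\{(f(X_i))_{i\le n}:f\in\mathcal F\}$. By [5, Theorem 1.1 and Corollary 1.2], $t_X$ is well defined and
$$
\mathbb E_\xi\|\hat\mu-f^*\|_n^2\le C(t_X^2+1/n)
$$
for an absolute constant $C$. The projection is $1$-Lipschitz, so Gaussian concentration gives $\|\hat\mu-f^*\|_n^2\le C'(t_X^2+\log(e/\delta)/n)$ with probability at least $1-\delta/2$. The projection inequality gives $\|f-\hat\mu\|_n^2\le2\operatorname{gap}(f)$ for every $f\in\mathcal F$. Combine these two bounds with Theorem 3 at level $\delta/2$. ∎

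### 6.2 Compression Bounds for the Original Model

We work under Assumption 1. Define the margin
$$
m_f(x,y)=\min_{y'\ne y}\ell(f(x);y')-\ell(f(x);y).
$$
For cross-entropy this is the usual logit margin, up to the normalization of the loss. The probability $P(m_f\le0)$ is the classification error of $f$, with ties counted as errors.

Let $\mathcal G$ be a fixed finite class of predictors. We call $g\in\mathcal G$ an *$\varepsilon$-compression* of $f$ if
$$
|\ell(f(X_i);y)-\ell(g(X_i);y)|\le\varepsilon\qquad\text{for all } i\le n \text{ and } y\in\mathcal Y .
$$
This is the notion of [1], stated for losses in place of scores. It involves only the training inputs. The bound of [1] controls the error of $g$ by the empirical margin error of $f$ plus $O(\sqrt{\log|\mathcal G|/n})$. We obtain a bound of the same form for $f$ itself.

**Corollary 2.** *Under Assumption 1, fix $\varepsilon\in(0,1]$ and put $u=\log(2e|\mathcal G|/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ that has an $\varepsilon$-compression in $\mathcal G$ satisfies*
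$$
P(m_f\le0)\le P_n(m_f\le6K\varepsilon)+\frac{217K}{p}\sqrt{\frac un}+\frac{640\,u}{p^2\varepsilon^2n}+\frac{8\operatorname{gap}(f)}{p\varepsilon}.
$$

The compression may be chosen after seeing the data, and no parameter count or norm of the original model appears. The proof is in Appendix C.2. The first two examples of Section 5, with $\mathcal G=\{0\}$ and $p<1/2$, show that no bound with a vanishing remainder holds without noise or without the gap term.

## 7 Discussion

Under label noise, near-minimizers of a regularized empirical risk satisfy a lower isometry inequality with no complexity term. The size of the class can still affect their prediction error, but only through their in-sample error.

The gap is measured from the global infimum of (1). For nonconvex training it must be assumed small or bounded separately, and our results do not cover arbitrary local minima.

Two quantitative questions remain. We do not know whether the factor $1/p$ in the last term of Theorem 2 is necessary. We also do not know whether, for convex problems, Theorem 3 holds with constants polynomial in $B$, as Proposition 1 does in expectation.

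## Appendix A: Exponential Inequalities for Optimal Values

Throughout this appendix, $\mathcal F$ is finite and $\lambda>0$ is fixed. For a random variable $H$, let
$$
\mathbb E^+H=\frac1\lambda\log\mathbb Ee^{\lambda H},\qquad \mathbb E^-H=-\frac1\lambda\log\mathbb Ee^{-\lambda H}.
$$
Both functionals are monotone, and $\mathbb E^-\le\mathbb E\le\mathbb E^+$. They can be evaluated one independent variable at a time, and a subscript indicates which variables are integrated. All functions below grow at most linearly in the Gaussian variables, if any, so every expectation is finite.

**Definition 1.** We write $v'\prec v$ if, for all offsets $A$, the functions $h=\max_f(A_f+v_f)$ and $h'=\max_f(A_f+v'_f)$ satisfy
$$
\mathbb E^+h'(Z)\le\mathbb Eh(Z)\qquad\text{and}\qquad\mathbb Eh'(Z)\le\mathbb E^-h(Z).
$$

This relation is preserved if $v'$ is decreased. It is also preserved if the same constant $c_f$ is added to both $v_f$ and $v'_f$ for each $f$.

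### A.1 Tensorization

**Lemma 2.** *If $v'\prec v$, then $\mathbb E^+V(A,v')\le\mathbb EV(A,v)$ and $\mathbb EV(A,v')\le\mathbb E^-V(A,v)$ for all $n$ and $A$.*

*Proof.* For a function $G$ of two independent variables, Jensen's inequality gives $\mathbb E_1\exp(\lambda\mathbb E_2[G-\mathbb E_1^+G])\le1$. Applying this to $G$ and to $-G$ yields
$$
\mathbb E_1^+\mathbb E_2G\le\mathbb E_2\mathbb E_1^+G,\qquad \mathbb E_1^-\mathbb E_2G\ge\mathbb E_2\mathbb E_1^-G. \tag{7}
$$

We use induction on $n$. The case $n=1$ is Definition 1. Let $G$ be the optimal value with $v'$ used at $Z_1,\dots,Z_{n-1}$ and $v$ used at $Z_n$. Then
$$
\mathbb E^+V(A,v')\le\mathbb E^+_{<n}\mathbb E_nG\le\mathbb E_n\mathbb E^+_{<n}G\le\mathbb EV(A,v).
$$
The first step is Definition 1 applied to $Z_n$. The second is (7). The third is the induction hypothesis with offsets $A_f+v_f(Z_n)$.

Now let $G'$ use $v$ at $Z_1,\dots,Z_{n-1}$ and $v'$ at $Z_n$. The same three steps give
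$$
\mathbb E^-V(A,v)\ge\mathbb E^-_{<n}\mathbb E_nG'\ge\mathbb E_n\mathbb E^-_{<n}G'\ge\mathbb EV(A,v').\qquad∎
$$

**Lemma 3.** *Suppose that $v^{(1)}\prec w$, that $v^{(3)}\prec v^{(2)}$, and that $\mathbb EV(-R,v^{(2)})\le\mathbb EV(-R,v^{(1)})+c$. With probability at least $1-\delta$,*
$$
V(-R,v^{(3)})\le V(-R,w)+c+\frac{2\log(1/\delta)}{\lambda}. \tag{8}
$$
*On this event, every $f\in\mathcal F$ satisfies*
$$
P_n\big(v^{(3)}_f-w_f\big)\le\operatorname{gap}(f)+\frac cn+\frac{2\log(1/\delta)}{\lambda n}. \tag{9}
$$

*Proof.* Write $V_3=V(-R,v^{(3)})$ and $V_0=V(-R,w)$. Lemma 2 gives $\mathbb E^+V_3\le\mathbb E^-V_0+c$. By the Cauchy–Schwarz inequality,
$$
\mathbb Ee^{\lambda(V_3-V_0)/2}\le\big(\mathbb Ee^{\lambda V_3}\,\mathbb Ee^{-\lambda V_0}\big)^{1/2}\le e^{\lambda c/2}.
$$
Markov's inequality proves (8), and (9) follows from (3). ∎

### A.2 Bounded Gains

**Lemma 4.** *Let $h$ be a function with $\sup h-\inf h\le2b$, let $H=h(Z)$, and assume $\lambda\le1/(4b)$. Define $\psi(t)=t-\lambda\mathbb E(t-H)_+^2$. Then $\psi$ is nondecreasing on $(-\infty,\sup h]$, and*
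$$
\mathbb E^+\psi(H)\le\mathbb EH,\qquad\mathbb E\psi(H)\le\mathbb E^-H .
$$

*Proof.* For $t\le\sup h$ we have $\psi'(t)=1-2\lambda\mathbb E(t-H)_+\in[0,1]$. Hence $\psi(H)$ has variance at most $\operatorname{Var}H$ and a range of length at most $2b$.

If $\tilde H$ is an independent copy of $H$, then $\mathbb E(H-\tilde H)_+^2=\operatorname{Var}H$. Therefore
$$
\mathbb E\psi(H)=\mathbb EH-\lambda\operatorname{Var}H .
$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb E^+\psi(H)\le\mathbb E\psi(H)+\lambda\operatorname{Var}H,\qquad \mathbb E^-H\ge\mathbb EH-\lambda\operatorname{Var}H .
$$
Both claims follow. ∎

**Lemma 5.** *If $|v_f|\le b$ for all $f$ and $\lambda\le1/(4b)$, then $v-2\lambda(v^2+Pv^2)\prec v$.*

*Proof.* Let $h$ and $h'$ be as in Definition 1. The range of $h$ has length at most $2b$, so Lemma 4 applies to it. Fix $f$ and $z$, and put $t=A_f+v_f(z)\le h(z)$. For every $z'$ we have $t-h(z')\le v_f(z)-v_f(z')$. Hence
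$$
\mathbb E(t-h(Z))_+^2\le2v_f(z)^2+2Pv_f^2,
$$
and so
$$
t-2\lambda\big(v_f(z)^2+Pv_f^2\big)\le\psi(t)\le\psi(h(z)).
$$
Maximizing over $f$ gives $h'\le\psi(h)$, and Lemma 4 completes the proof. ∎

### A.3 Gaussian Gains

Here we write an observation as $(X,\xi)$, with $\xi\sim N(0,1)$ independent of $X$. We use Maurey's property $(\tau)$ [12], a direct consequence of the Prékopa–Leindler inequality. It states that if measurable functions satisfy $\varphi_1(s)\le\varphi_0(t)+(s-t)^2/4$ for all real $s,t$, then
$$
\mathbb Ee^{\varphi_1(\xi)}\,\mathbb Ee^{-\varphi_0(\xi)}\le1 .
$$

**Lemma 6.** *Let $v_f(x,\xi)=\xi u_f(x)+r_f(x)$, where $|u_f|\le B$ and $|r_f|\le2B|u_f|$. Put $M=1+3B$. If $\lambda\le1/(4M^2)$, then $v-3M^2\lambda(u^2+Pu^2)\prec v$.*

*Proof.* Fix $A$. For $c\in\{0,\lambda\}$, define
$$
v_{f,c}=v_f-cu_f^2,\qquad h_c=\max_f\,[A_f+v_{f,c}],\qquad h'_c=\max_f\,[A_f+v_{f,c}-2M^2\lambda(u_f^2+Pu_f^2)].
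$$

*Step 1: the noise.* We have $\lambda(s-t)u-\lambda^2u^2\le(s-t)^2/4$ for all real $s,t,u$. Property $(\tau)$ therefore gives, for each $x$,
$$
\mathbb E_\xi^+h_\lambda\le\mathbb E_\xi^-h_0,\qquad\mathbb E_\xi^+h'_\lambda\le\mathbb E_\xi^-h'_0. \tag{10}
$$

*Step 2: the input.* Let $\bar h_c(x)=\mathbb E_\xi h_c(x,\xi)$, and define $\bar h'_c$ in the same way. We have
$$
|v_{f,c}|\le(|\xi|+3B)|u_f|,\qquad \mathbb E(|\xi|+3B)^2\le M^2 .
$$
The range of $\bar h_c$ thus has length at most $2MB$, and Lemma 4 applies to it. Let $\psi_c$ be the associated function.

Fix $x$, and let $f_\xi$ be the first maximizer in the definition of $h'_c(x,\xi)$. Put
$$
t=\mathbb E_\xi[A_{f_\xi}+v_{f_\xi,c}(x,\xi)]\le\bar h_c(x).
$$
For any $x'$, using $f_\xi$ as a candidate at $(x',\xi)$ and applying the Cauchy–Schwarz inequality gives
$$
t-\bar h_c(x')\le M\Big(\sqrt{\mathbb E_\xi u_{f_\xi}(x)^2}+\sqrt{\mathbb E_\xi u_{f_\xi}(x')^2}\Big).
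$$
Consequently,
$$
\mathbb E(t-\bar h_c(X))_+^2\le2M^2\,\mathbb E_\xi\big[u_{f_\xi}(x)^2+Pu_{f_\xi}^2\big].
$$
It follows that $\bar h'_c(x)\le\psi_c(t)\le\psi_c(\bar h_c(x))$. By Lemma 4,
$$
\mathbb E_X^+\bar h'_c\le\mathbb E_X\bar h_c,\qquad\mathbb E_X\bar h'_c\le\mathbb E_X^-\bar h_c. \tag{11}
$$

*Step 3: conclusion.* Combining (10), (11) and $\mathbb E^-\le\mathbb E\le\mathbb E^+$ gives
$$
\mathbb E^+h'_\lambda\le\mathbb E_X^+\bar h'_0\le\mathbb Eh_0,\qquad \mathbb Eh'_\lambda\le\mathbb E_X^-\bar h_\lambda\le\mathbb E^-h_0 .
$$
This says that $v-\lambda u^2-2M^2\lambda(u^2+Pu^2)\prec v$. The lemma follows because $M\ge1$. ∎

## Appendix B: Proofs of the Main Theorems

It suffices to prove (8) for finite classes. To see this, exhaust $\mathcal F_0$ by increasing finite sets. The two optimal values in (8) increase to finite limits, because $R$ is bounded below. By Fatou's lemma, the probability that (8) fails for $\mathcal F_0$ is still at most $\delta$. For the families used below, the approximation property of Section 2.1 and bounded convergence show that the optimal values over $\mathcal F_0$ and $\mathcal F$ coincide. Hence (9) holds on $\mathcal F$.

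When we apply Lemma 1, terms that do not depend on the observation are absorbed into the offsets.

### B.1 Proof of Theorem 1

Define $\chi(t)=t-2\lambda t^2-\phi(t)/2$. Since $4\lambda+1/2<1$, this function is strictly increasing on $[-1,1]$. It satisfies $0\le\chi(t)\le t$ for $t\ge0$. For $t<0$ we have $\phi(t)=0$. Hence $|\chi(t)|\le1.2|t|$ throughout $[-1,1]$. Set
$$
\begin{aligned}
v^{(1)}&=w-2\lambda(w^2+Pw^2),\\
v^{(2)}&=v^{(1)}-\tfrac12\phi(w)+\tfrac{1-\gamma}2P\phi(w),\\
v^{(3)}&=v^{(2)}-3\lambda(w^2+Pw^2).
\end{aligned}
$$

Lemma 5 with $b=1$ gives $v^{(1)}\prec w$. Each $v^{(2)}_f$ equals $\chi(w_f)$ plus a constant, and $2\chi(t)^2\le3t^2$. Lemma 5 with $b=1.2$ therefore gives $v^{(3)}\prec v^{(2)}$.

Apply Lemma 1 with $v=w-2\lambda w^2$, $q=\phi(w)$, $\theta=1/2$, $p=1$ and $b=2$, taking each $E_f$ to be the whole sample space. Condition (5) holds because $\phi(w_{f'})<\phi(w_f)$ implies $w_{f'}<w_f$, and hence $\chi(w_{f'})<\chi(w_f)$. We obtain
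$$
\mathbb EV(-R,v^{(2)})\le\mathbb EV(-R,v^{(1)})+4/\gamma .
$$

Lemma 3 now applies with $c=4/\gamma$. Inequality (9) reads
$$
\frac{1-\gamma}2P\phi(w_f)-\frac12P_n\phi(w_f)-5\lambda(P_nw_f^2+Pw_f^2)\le\operatorname{gap}(f)+\frac4{\gamma n}+\frac{2\log(1/\delta)}{\lambda n}.
$$
Multiplying by two proves the theorem. ∎

### B.2 Proof of Theorem 2

Take $\phi(t)=t_+^2/2$. Assumption 1 implies $d_f\ge0$ and $w_f^2\le K^2d_f^2$. We always have $w_f\le d_f$, with equality for at least one label at each input. That label has conditional probability at least $p$. Therefore
$$
P\phi(w_f)\ge\frac p2\|d_f\|_P^2,\qquad P_n\phi(w_f)\le\frac12\|d_f\|_n^2 .
$$
Theorem 1 gives
$$
(1-\gamma)p\|d_f\|_P^2\le\|d_f\|_n^2+4\operatorname{gap}(f)+20\lambda K^2\big(\|d_f\|_P^2+\|d_f\|_n^2\big)+\frac{16}{\gamma n}+\frac{8\log(1/\delta)}{\lambda n}.
$$
Choose $\lambda=\gamma p/(20K^2)$ and rearrange. ∎

### B.3 Proof of Theorem 3

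Put $u_f=f-g$ and $\Delta=f^*-g$, so that $w_f=(\xi+\Delta)u_f-u_f^2/2$. Choose $\lambda=p/(96M^2)$, which gives $3M^2\lambda=p/32$. Set
$$
\begin{aligned}
v^{(1)}&=w-\tfrac p{32}(u^2+Pu^2),\\
v^{(2)}&=v^{(1)}-\tfrac14u^2+\tfrac p8Pu^2,\\
v^{(3)}&=v^{(2)}-\tfrac p{32}(u^2+Pu^2).
\end{aligned}
$$

Up to an additive constant, $v_f^{(2)}=(\xi+\Delta)u_f-\kappa u_f^2$, where $\kappa=3/4+p/32\le1$. Both this family and $w$ have the form required by Lemma 6. Hence $v^{(1)}\prec w$ and $v^{(3)}\prec v^{(2)}$.

Apply Lemma 1 with $v=w-pu^2/32$, $q=u^2$, $\theta=1/4$, $\gamma=1/2$ and
$$
E_f=\{(x,\xi):\ \xi\operatorname{sign}(u_f(x))\ge3B\}.
$$
Independence of $X$ and $\xi$ gives $P[q_f\mathbf 1_{E_f}]=p\,Pq_f$.

To check (5), let $(x,\xi)\in E_f$. Write $a=u_f(x)$ and $a'=u_{f'}(x)$, and suppose that $|a'|<|a|$. Then
$$
(v_f-\theta q_f)-(v_{f'}-\theta q_{f'})=(a-a')\big(\xi+\Delta(x)-\kappa(a+a')\big).
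$$
The first factor has the sign of $a$. So does the second, because $|\Delta(x)-\kappa(a+a')|<3B$. Both factors are nonzero, so their product is positive.

Finally, $\mathbb E\max_f(|v_f|+\theta q_f)\le B+2B^2\le M^2$. Lemma 3 therefore applies with $c=4M^2$ and gives
$$
\frac p{16}\|u_f\|_P^2-\Big(\frac14+\frac p{16}\Big)\|u_f\|_n^2\le\operatorname{gap}(f)+\frac{4M^2}n+\frac{192M^2\log(1/\delta)}{pn}.
$$
Multiplying by sixteen proves the theorem. ∎

## Appendix C: Remaining Proofs

### C.1 Proof of Proposition 2

Let $X$ be uniform on $n^3$ points, where $n\ge4$ is a perfect square. Let $S$ be a set of probability $\alpha=n^{-1/2}$. Define
$$
\mathcal F_n=\bigcup_{t\in[0,1]}\big\{f:\ |f|\le t\text{ on }S,\quad |f|\le2\alpha(1-t)\text{ off }S\big\}.
$$
This class is compact, convex and bounded by $1$. The indicator of $S\setminus\{X_1,\dots,X_n\}$ belongs to it and proves the second claim.

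For the first claim, work on the event that the inputs are distinct. For $s\ge0$,
$$
\max_{|u|\le s}\Big(\xi u-\frac{u^2}2\Big)=\int_0^s(|\xi|-r)_+\,dr .
$$
Let $G(t)$ be the largest total gain over the set indexed by $t$. For every $t\in[0,1]$,
$$
G'(t)\le\sum_{i:X_i\in S}|\xi_i|-2\alpha\sum_{i:X_i\notin S}(|\xi_i|-2\alpha)_+ .
$$
The right side does not depend on $t$. By Chebyshev's inequality, after division by $n\alpha$ it converges in probability to $-\mathbb E|\xi|<0$.

With probability tending to one, $G$ is therefore strictly decreasing. Every least squares estimator then lies in the set indexed by $t=0$, so that $\|\hat f\|_n^2\le4\alpha^2=4/n$. ∎

### C.2 Proof of Corollary 2

For each $g\in\mathcal G$, apply Theorem 1 with failure probability $\delta/(2|\mathcal G|)$ and
$$
\gamma=\frac12,\qquad\phi(t)=\min\{(t-\varepsilon)_+,\varepsilon\},\qquad\lambda=\min\Big\{\frac{p\varepsilon}{40},\ \frac{1}{K\varepsilon}\sqrt{\frac un}\Big\}.
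$$
The gap does not depend on $g$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we also have
$$
P(m_g\le4K\varepsilon)\le P_n(m_g\le4K\varepsilon)+\sqrt{\frac u{2n}}\qquad\text{for all } g\in\mathcal G. \tag{12}
$$
All these events hold together with probability at least $1-\delta$.

Let $g$ be an $\varepsilon$-compression of $f$, and put $\pi=P(d_f>2\varepsilon)$. The compression property gives $P_n\phi(w_f)=0$ and $P_nw_f^2\le\varepsilon^2$. Assumption 1 gives
$$
P\phi(w_f)\ge p\varepsilon\pi,\qquad Pw_f^2\le4K^2\varepsilon^2+\pi .
$$
Since $16\le4/\lambda$, Theorem 1 yields
$$
\frac{p\varepsilon\pi}2\le2\operatorname{gap}(f)+10\lambda(5K^2\varepsilon^2+\pi)+\frac{4u}{\lambda n}.
$$
Our choice of $\lambda$ ensures that $10\lambda\pi\le p\varepsilon\pi/4$. Rearranging gives
$$
\pi\le\frac{8\operatorname{gap}(f)}{p\varepsilon}+\frac{216K}p\sqrt{\frac un}+\frac{640\,u}{p^2\varepsilon^2n}. \tag{13}
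$$

At every point, $|m_f(x,y)-m_g(x,y)|\le2\max_{y'}|w_f(x,y')|$. The right side is at most $4K\varepsilon$ where $d_f\le2\varepsilon$, and at most $2\varepsilon$ on the training inputs. Hence
$$
P(m_f\le0)\le\pi+P(m_g\le4K\varepsilon),\qquad P_n(m_g\le4K\varepsilon)\le P_n(m_f\le6K\varepsilon).
$$
Combining these two inequalities with (12) and (13) proves the corollary. ∎
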